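\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\title{Switching Cycles and the Seifert Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\inte}{\operatorname{int}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
\noindent If $C^2$ vector fields $f_1,\dots,f_N$ on $S^3$ span at least a plane at every point, then the inclusion $x'\in\{f_1(x),\dots,f_N(x)\}$ has a closed trajectory with finitely many switches. No genericity or bracket condition is needed. The same is true on every closed orientable three-manifold in which all embedded tori separate, and it is false on every orientable torus bundle. This follows from a Poincar\'e--Bendixson theorem, valid in each dimension $n\ge2$, for $C^2$ fields that span at least $n-1$ dimensions.
\end{abstract}

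%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{$N$-Flows, Minimal Sets and Cycles}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $f_1,\dots,f_N$ be $C^2$ vector fields on a connected manifold $M$ without boundary, of dimension $n\ge2$. Free switching among them gives the \textbf{$N$-flow}
$$x'\in\{f_1(x),\dots,f_N(x)\}.$$
A trajectory is a concatenation of finitely many forward orbit segments of the $f_i$. The \textbf{rank} at $x$ is the dimension of the span of $f_1(x),\dots,f_N(x)$. Brackets are not counted.

A \textbf{cycle} is a non-constant trajectory that ends where it starts. It may have any finite number of switches, including none.

A set is \textbf{invariant} if no trajectory leaves it in forward time. A \textbf{minimal set} is a non-empty compact invariant set containing no smaller one. Every non-empty compact invariant set contains a minimal set. The points reachable from any point of a minimal set are dense in it.

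Johnson \cite{J1,J2} finds small cycles near non-degenerate \textbf{stasis points}, where a convex combination of the $f_i$ vanishes, and asks how much of the planar theory survives in higher dimensions. The question here is whether cycles must exist when there is no stasis point to produce them. For one non-vanishing field on $S^3$ this is the Seifert problem, and the answer is no, even for $C^\infty$ fields \cite{Schw,Kup}.

One more direction of motion reverses the answer. We show that an $N$-flow on $S^3$ whose rank is everywhere at least two always has a cycle (Theorem~\ref{seifert}). In particular, so does every pair of pointwise independent $C^2$ fields. The reason is a dichotomy for minimal sets on which the rank is at least $n-1$: either cycles occur in every neighborhood, or the set contains an attracting region that fibers over the circle (Theorem~\ref{pb}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%
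\section{Returns in the Transverse Action}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

Throughout this section, $K$ is a minimal set on which the rank is at least $n-1$, and $U$ is a neighborhood of $K$ that \emph{contains no cycle}. Cutting off the fields far from $K$, we may take their flows $\varphi_i^t$ to be complete.

Switching times control $n-1$ directions. What remains is an action on transverse arcs by maps without fixed points. We will show that, in a suitable coordinate, it is an action by translations.

Let $\varphi^t$ be the flow of $w=f_1+\dots+f_N$, and put $F_u=\varphi_N^{u_N}\circ\dots\circ\varphi_1^{u_1}$.

\begin{lemma}\label{flat}
Along $K$ the $f_i$ span a hyperplane field $\xi$. For small $\tau>0$ and all $x\in K$, the derivative of $u\mapsto F_u(x)$ has image $\xi$ at every $u\in[0,2\tau]^N$. Moreover, for $0<t\le\tau$ we have $\varphi^t(x)=F_u(x)$ for some $u\in[t/2,3t/2]^N$.
\end{lemma}

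\begin{proof}
Regard the endpoint $y$ of a trajectory from $x\in K$ as a function of the durations of its segments. Suppose this function has rank $n$ at some positive durations. By the Implicit Function Theorem, every point near $x$ can be steered exactly to $y$. By minimality, $y$ can be steered near $x$. This gives a cycle in $K$.

So the rank of every such function is at most $n-1$, and by continuity this holds for non-negative durations too. Appending $N$ segments of duration zero shows that the $f_i(y)$ span a hyperplane containing all the partial derivatives.

Choose $n-1$ fields that are independent at $x$. By compactness this can be done with uniform bounds. Since $\partial F/\partial u_i=f_i(F_u(x))+O(\tau)$, the corresponding partial derivatives span $\xi$. The vector $w-\sum_i\partial F/\partial u_i$ lies in $\xi$ and has size $O(\tau)$. Hence $w$ lifts to a $C^1$ field $(1,\dots,1)+O(\tau)$ on the cube $[0,2\tau]^N$. Integrate this field from $u=0$.
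\end{proof}

For the rest of the section we assume that $\xi$ is co-orientable along $K$. This assumption is removed in Section 3. Fix a smooth field $\nu$ near $K$ transverse to $\xi$. The \textbf{line} through $x$ is a short $\nu$-orbit segment, with time as coordinate and $x$ at $0$. An \textbf{arc} is a non-degenerate interval $I=[a,b]_x$ in a line, and $|I|=b-a$.

A \textbf{step} is a trajectory $x\to F_u(x)$ in $U$ with $u\in(0,2\tau)^N$, and a \textbf{route} is a non-empty finite sequence of steps. An \textbf{inner point} is the endpoint of a step starting in $K$. The endpoints of routes from any $x\in K$ are dense in $K$, because their closure is invariant.

A \textbf{passage} is a continuous, strictly increasing map $h$ from an arc into a line such that each $y$ is joined to $h(y)$ by a route. Restrictions and compositions of passages are passages. Since $U$ contains no cycle,
\begin{center}\emph{no passage has a fixed point.}\end{center}

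Passages are made by \textbf{steering}. Let $y=F_u(x)$ be a step from $x\in K$, and choose $n-1$ of the $u_i$ whose partial derivatives span $\xi$. By adjusting these, the Implicit Function Theorem lets us land any $x'$ near $x$ on the line through any $y'$ near $y$. The landing point is a $C^2$ function of $(x',y')$. We take $\tau$ so small that $DF_u$ carries $\nu$ to the same side of $\xi$ as $\nu$. Then the landing point has positive derivative as $x'$ moves along $\nu$, so steering restricts to a passage on each arc near $x$. Composing, every route in $K$ extends to a passage from an arc around its start onto an arc around its end.

\begin{lemma}\label{reach}
Let $y\in K$, let $e$ be an inner point, and let $\epsilon>0$. There are neighborhoods $A$ of $y$ and $B$ of $e$ such that every arc in $A$ has a passage into $[-\epsilon,\epsilon]_{e'}$ for every $e'\in B$. Also, $[-\epsilon,\epsilon]_e$ contains infinitely many inner points.
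\end{lemma}

\begin{proof}
Write $e=F_u(e_0)$ with $e_0\in K$. Steering takes a neighborhood of $e_0$ into $[-\epsilon,\epsilon]_{e'}$ for all $e'$ near $e$. Choose a route from $y$ into that neighborhood and steer along it.

Taking $y=e$, we get a route from $e$ to a point of $[-\epsilon,\epsilon]_e$. This point is inner and differs from $e$. As $\epsilon$ is arbitrary, there are infinitely many such points.
\end{proof}

The next lemma adapts the counting construction of Haar measure. Passages cannot be inverted, so at first it gives only an inequality.

\begin{lemma}\label{measure}
There is a non-atomic measure $\mu$ on the lines, finite on arcs, such that:
\begin{itemize}
\item[(a)] $\mu(h(I))\ge\mu(I)$ for every passage $h$ on $I$;
\item[(b)] $\mu(I)\to0$ uniformly as $|I|\to0$;
\item[(c)] an arc of positive measure has an inner point in its interior;
\item[(d)] if $e$ is inner and $\epsilon>0$, then $\mu([-\epsilon,\epsilon]_{e'})$ has a positive lower bound for $e'$ near $e$.
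\end{itemize}
\end{lemma}

\begin{proof}
Fix an inner point $x_0$ and an arc $I_0$ centered there, and let $J_r=[-r,r]_{x_0}$. Let $c_r(I)$ be the largest number of subarcs of $I$, with disjoint interiors, that are images of $J_r$ under passages.

This number is finite because the images cannot be arbitrarily short. Indeed they meet $K$, so by Lemma~\ref{reach} and compactness a very short one would have a passage into $J_r$. The composition would map $J_r$ into itself and have a fixed point.

Clearly $c_r(h(I))\ge c_r(I)$ for a passage $h$, and $c_r(I)=0$ if $I$ has no inner point. If $I$ is cut at a point into $I'$ and $I''$, then
$$0\le c_r(I)-c_r(I')-c_r(I'')\le1.$$
For every $k$, Lemma~\ref{reach} gives $k$ disjoint subarcs of $I_0$ centered at inner points. By compactness, every sufficiently short arc meeting $K$ has a passage into each of them. In particular $c_r(I_0)\to\infty$ as $r\to0$.

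Any arc can be cut into finitely many pieces, each of which misses $K$ or has a passage into $I_0$. So $c_r(I)/c_r(I_0)$ is bounded for small $r$. Let $\mu(I)$ be its limit as $r=1/j\to0$ along a fixed free ultrafilter.

Then $\mu$ is additive, $\mu(I_0)=1$, and (a) holds. The $k$ disjoint subarcs show that $\mu(I)\le1/k$ for all sufficiently short $I$. This gives (b), so $\mu$ is a non-atomic measure on each line, and (c) follows. For (d), use Lemma~\ref{reach} to cut $I_0$ into some number $k$ of pieces, each of which misses $K$ or has a passage into $[-\epsilon,\epsilon]_{e'}$ for all $e'$ near $e$. These arcs then have measure at least $1/k$.
\end{proof}

The second derivatives of the fields are needed for the following estimate, due to Schwartz \cite{Sch}.

\begin{lemma}\label{schwartz}
Let $g_j:[-\delta,\delta]\to\R$ be $C^2$ maps with $g_j'>0$ and $|(\log g_j')'|\le C$. Let $J_0$ be a non-degenerate interval, and suppose the intervals $J_j=g_j\cdots g_1(J_0)$, $j\ge0$, lie in $[-\delta/2,\delta/2]$ and satisfy $S=\sum|J_j|<\infty$. Then all the compositions are defined on an interval $J^+$ containing the closure of $J_0$ in its interior, and $|g_j\cdots g_1(J^+)|\to0$.
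\end{lemma}

\begin{proof}
Extend $J_0$ at each end by a piece of length $\frac12e^{-2CS}|J_0|$. Suppose that for $i<j$ the $i$th image of each added piece has length at most $|J_i|/2$. Then the $j$th composition is defined on $J^+$, and its derivative varies there by a factor of at most $e^{2CS}$. So the same bound holds for $i=j$.
\end{proof}

Put $G=\varphi^\tau$, and let $\Lambda\subset K$ be a minimal set of the single map $G$. Every forward or backward $G$-orbit in $\Lambda$ visits every non-empty open subset of $\Lambda$, with bounded gaps between visits.

By Lemma~\ref{flat}, $x\to G(x)$ is a step with times in $[\tau/2,3\tau/2]$, so steering along it is uniform in $x\in\Lambda$. Thus there are $\delta$ and $C$ with the following property. For $y'$ uniformly close to $G(x)$, the steering map from the line through $x$ to the line through $y'$, and its inverse, are defined on $[-\delta,\delta]$ and satisfy
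$$1/C\le g'\le C,\qquad |(\log g')'|\le C.$$
Both send $0$ to a point that tends to $0$ as $y'\to G(x)$.

For $y\in\Lambda$, steering $G^{-1}(y)$ to all the lines near $y$ sweeps out a disc of uniform size through $y$. This \textbf{plaque} is tangent to $\xi$ and consists of inner points.

Cover $\Lambda$ by finitely many small $\nu$-flow boxes. In each box the plaques through points of $\Lambda$ are graphs over a common ball, and are integral manifolds of the plane field spanned by $n-1$ of the $f_i$. If the ball is small, Gronwall's inequality shows that the vertical distance between two plaques varies by a factor of at most $2$. So the plaques in a box are ordered by their \textbf{height} over the center of the ball, and the height is continuous in $y$.

Two points $y$ and $G^j(y)$, $j\ge1$, in the same box have different heights. Otherwise $G^{j-1}(y)$ could be steered to $y$, closing a cycle.

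\begin{lemma}\label{sides}
For each $\epsilon\in(0,\delta]$ there is $c>0$ such that $[0,\epsilon]_x$ and $[-\epsilon,0]_x$ have measure at least $c$ for all $x\in\Lambda$.
\end{lemma}

\begin{proof}
By Lemma~\ref{measure}(c,d) and compactness, it is enough to show that none of these arcs is null. Suppose $[0,\epsilon]_x$ is null. The other side is symmetric.

Let $x_j=G^{-j}(x)$, and let $\ell_j\le\delta$ be largest such that $[0,\ell_j]_{x_j}$ is null. Preimages of null arcs under passages are null, so every $\ell_j$ is positive. By Lemma~\ref{measure}(d), no plaque crosses the interior of a null arc. Hence, among the $x_j$ in one box, with distinct heights $p_j$, the intervals $[p_j,p_j+\ell_j/2)$ are disjoint. Therefore $\sum\ell_j<\infty$.

Replacing $x$ by some $x_j$, we may assume $\ell_j\le\delta/(2C)$ for all $j$. The inverse steering maps then send $[0,\ell_j]_{x_j}$ into $[0,\ell_{j+1}]_{x_{j+1}}$. By Lemma~\ref{schwartz}, some two-sided arc $J=[-\eta,\eta]_x$ pulls back to arcs around the $x_j$ whose lengths tend to zero.

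Choose $j$ large with $x_j$ very close to $G(x)$, and pull back once more, to the line through $x$. We obtain a short arc inside $J$ and a passage from it onto $J$. This passage has a fixed point, a contradiction.
\end{proof}

\begin{theorem}\label{action}
Under the assumptions of this section, every $G$-minimal set $\Lambda\subset K$ has a point $x$ at the center of an arc $H$ such that:
\begin{itemize}
\item[(a)] there are passages from $H$ into its line that move all points up, and others that move all points down, through uniformly and arbitrarily small measure;
\item[(b)] every passage from a subarc of $H$ into $H$ preserves $\mu$;
\item[(c)] $H$ lies in the support of $\mu$, and hence in $K$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Returns from both sides.} Given $\epsilon>0$, consider the points $y\in\Lambda$ in an open box for which some $G^j(y)$, $j>1/\epsilon$, is in the box, is within $\epsilon$ of $y$, and has greater height. They form an open set. This set is dense, because any small open subset of $\Lambda$ contains two points of different heights, and the orbit of the lower one accumulates on the higher one. The same holds for smaller height. By Baire's Theorem, some $x\in\Lambda$ has arbitrarily late and close returns from both sides.

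Let $h^j$ be the composition of the steering maps along $x,G(x),\dots,G^j(x)$. When $G^j(x)$ lies in a small neighborhood $V$ of $x$, we may instead steer the last step to the line through $x$. Call the resulting passage the \textbf{return} $R_j$. The points $d_j=R_j(0)$ are inner, distinct and non-zero. They tend to $0$ as $G^j(x)\to x$, and both signs occur. Call $R_j$ upward or downward according to the sign of $d_j$. On the line through $x$, let $m(z)$ be the signed measure from $0$ to $z$.

\emph{Stability.} We claim that for each $\epsilon\in(0,\delta/2]$ there is $a>0$ with
\begin{equation}\label{stable}
h^j[-a,a]\subset(-\epsilon,\epsilon)\qquad\hbox{for all }j\ge0.
\end{equation}
Take $c$ from Lemma~\ref{sides}, and $a<\epsilon$ with $|m(\pm a)|<c/2$. Suppose $h^i(a)\ge\epsilon$ for some $i$. Choose a downward return with $j>i$ and $|m(d_j)|<c/2$. Let $z\in(0,a]$ be largest such that $h^l(z)\le\epsilon$ for all $l<j$. Equality holds for some $l$, so $\mu(R_j[0,z])\ge c$. Thus $m(R_j(z))>c/2>m(z)$. Now $R_j(z)>z$ and $R_j(0)<0$, which gives a fixed point. The negative side is handled by an upward return. This proves (\ref{stable}).

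\emph{Translations.} Fix $a$ corresponding to $\epsilon=\delta/2$. Each return is defined on $[-a,a]$ and moves all points in the same direction. By Lemma~\ref{measure}(a), its displacement $D_j=m\circ R_j-m$ is non-decreasing. Hence
\begin{equation}\label{small}
|D_j|\le|m(d_j)|
\end{equation}
on $[-a,0]$ for upward returns, and on $[0,a]$ for downward returns.

We use the following observation and its mirror image.
\begin{quote}
$(*)$ If (\ref{small}) holds on an arc $I\subset[-a,a]$ for all upward returns, then every passage $k$ from a subarc of $I$ into $I$ that moves points down preserves $\mu$.
\end{quote}
Indeed, suppose $k$ increases the measure of $[z_1,z_2]$ by $\gamma>0$. Take an upward return $R$ with displacement less than $\gamma$ on $I$. Since $R$ has no fixed point, there is a first $l$ with $R^lk(z_2)\ge z_2$. The earlier images of $[z_1,z_2]$ stay in $I$, so $m(R^lk(z_2))<m(z_2)+\gamma$. As $R$ does not decrease measure, $m(R^lk(z_1))<m(z_1)$. So $R^lk$ has a fixed point, and $(*)$ follows.

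By (\ref{stable}), after shrinking $V$ there is $b\in(0,a]$ such that all returns map $[-b,b]$ into $[-a,a]$. By $(*)$ with $I=[-a,0]$, the displacement of a downward return is constant on $[-b,0]$. Likewise that of an upward return is constant on $[0,b]$. So (\ref{small}) holds on all of $[-b,b]$ for all returns, which proves (a). Applying $(*)$ and its mirror image to $I=[-b,b]$ proves (b).

\emph{No gaps.} Shrink $V$ again and choose $b'\in(0,b]$ so that all returns map $[-b',b']$ into $[-b,b]$. On $[-b',b']$ we then have $m\circ R_j=m+m(d_j)$.

By Lemma~\ref{sides}, the support of $\mu$ accumulates at $0$ from both sides. If it is not a neighborhood of $0$, there is a null arc $J\subset(-b',b')$ with endpoints in the support. On $R_j(J)$ the function $m$ has the constant value $m(J)+m(d_j)$. No three of these values agree, by Lemma~\ref{measure}(d), because the $d_j$ are distinct inner points. Therefore $\sum|R_j(J)|<\infty$, the sum being over all returns.

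The return times have bounded gaps and the steering maps are uniformly bi-Lipschitz, so $\sum_{j\ge0}|h^j(J)|<\infty$. Lemma~\ref{schwartz} gives $|h^j(J^+)|\to0$ for a larger arc $J^+$. But $\mu(J^+)>0$, which contradicts Lemma~\ref{measure}(a,b). So (c) holds for a small enough $H\subset[-b,b]$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Cycles Near Minimal Sets}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

Two extreme cases are classical. If the fields and their brackets span all directions along a minimal set, cycles follow from Krener's accessibility theorem \cite{Kre,CK}. If two independent fields on $S^3$ are tangent to a foliation, Novikov's compact leaf \cite{Nov} reduces the problem to a surface. Between these, the fields may be integrable only along a closed set that is invariant only in forward time.

The theorem below covers all of these cases. For $N=1$ and $n=2$ it is essentially the theorem of Schwartz \cite{Sch}. Sacksteder \cite{Sac} extended that theorem to codimension one foliations, where one may travel along any path in a leaf, in either direction. Pujals and Sambarino \cite{PS} use the Schwartz estimate along a family of curves, much as in Section 2. Bochi and Morris \cite{BM} prove a Poincar\'e--Bendixson theorem for switched systems on the two-sphere.

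\begin{theorem}\label{pb}
Let $K$ be a minimal set of a $C^2$ $N$-flow on an $n$-manifold $M$, and suppose the rank is at least $n-1$ on $K$. Then either every neighborhood of $K$ contains a cycle, or $\inte K$ contains a compact connected smooth $n$-manifold $P$, possibly with boundary, such that:
\begin{itemize}
\item[(a)] $w=\sum f_i$ points strictly into $P$ along $\partial P$, and every forward $w$-orbit in $K$ enters $P$;
\item[(b)] on $P$ the $f_i$ span a codimension one foliation with a non-atomic invariant transverse measure of full support;
\item[(c)] $P$ fibers over the circle with connected fiber of Euler characteristic zero, and $\dim H^1(P;\R)\ge2$.
\end{itemize}
If $n=3$ and $M$ is orientable, such a $P$ is either diffeomorphic to $T^2\times[-1,1]$, or is all of $M$ and is a torus bundle over the circle.
\end{theorem}

\begin{proof}
Suppose some neighborhood of $K$ contains no cycle.

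\emph{Co-orientation.} Suppose $\xi$ is not co-orientable along $K$. Lift the system to the double cover that orients a transverse line field near $K$, with deck involution $\iota$. There are no cycles near the preimage of $K$. Choose a minimal set $\widetilde K$ in this preimage. It projects onto $K$. If it were disjoint from $\iota\widetilde K$ it would define a co-orientation, so $\widetilde K=\iota\widetilde K$.

Apply Theorem~\ref{action} to $\widetilde K$. The point $\iota(x)$ is inner, so some subarc $J$ of $H$ has a passage into $\iota(H)$. Downstairs this is a \emph{decreasing} map $k:J\to H$ realized by routes. Follow it by iterates of a passage from Theorem~\ref{action}(a), with displacement less than $\mu(J)$, until the image first meets $J$. A continuous decreasing map of an interval whose image meets the interval has a fixed point. This gives a cycle. So $\xi$ is co-orientable, and Section 2 applies to $K$.

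\emph{The attracting region.} Choose an arc $H$ as in Theorem~\ref{action} for every $G$-minimal set $\Lambda\subset K$. Let $O$ be the set of endpoints of routes starting in the interiors of these arcs. Then $O\subset K$. It is open, because varying the starting point and the times of the first step gives all $n$ directions. It is forward invariant under $\varphi^t$ by Lemma~\ref{flat}, and it meets every $\Lambda$.

Every forward $G$-orbit in $K$ accumulates on the whole of some $\Lambda$, and so enters $O$. By compactness $\varphi^T(K)\subset O\subset\inte K$ for some $T$. Hence $A=\bigcap_{t\ge0}\varphi^t(K)$ is a compact asymptotically stable set for $w$. It is connected, since $K$ is the closure of the set reachable from one point.

Such a set has a smooth Lyapunov function \cite{Wil}, that is, a function on its basin that is proper, vanishes exactly on $A$, is positive elsewhere, and has negative derivative along $w$ off $A$. Let $P\subset O$ be the component containing $A$ of a small regular sublevel set. This gives (a).

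\emph{The foliation.} Every point of $\inte K$ is inner, and so lies on an integral manifold of $\xi$. Thus $\xi$ defines a foliation of $\inte K$, and $\mu$ is positive on every arc there.

Let $h$ be a passage on an arc in $O$, and let $y$ be a point of that arc. By the definition of $O$, there is a passage $\alpha$ from a subarc of some $H$ onto an arc around $y$. By Lemma~\ref{reach} there is a passage $\beta$ from an arc around $h(y)$ into the same $H$. The composition $\beta h\alpha$ preserves $\mu$, and no factor decreases it. So $h$ preserves $\mu$.

Now steer a neighborhood of $y\in O$ to the line through $G(y)$. This map keeps each point on its leaf, so it is locally constant on leaves. It preserves $\mu$ on every arc. Composing it with signed measure on the target line gives a continuous local first integral $\zeta$ whose increment along any arc is the measure of that arc. Any two such integrals differ locally by a constant. This gives (b).

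\emph{The fibration.} We follow Schwartzman \cite{Sz} and Tischler \cite{Tis}. Since $w\in\xi$ is transverse to $\partial P$, there is a smooth field $v$ on $P$ that is positively transverse to $\xi$ and tangent to $\partial P$. Let $\psi^t$ be its flow.

Let $\omega_0$ be a smooth closed one-form with the same periods as the multivalued function $\zeta$. A primitive of $\omega_0$ differs from $\zeta$ by a bounded function. By compactness, $\zeta$ gains at least a fixed positive amount in each unit of time along $\psi^t$. So for large $L$ the closed form
$$\omega={1\over L}\int_0^L(\psi^t)^*\omega_0\,dt$$
satisfies $\omega(v)>0$. A nearby closed form with rational periods defines a map $P\to S^1$ that is a submersion on both $P$ and $\partial P$. This is a fiber bundle, and by lifting to a finite cover of the circle we may take its fiber $S$ connected.

The field $w$ has no zero in $K$, since by Lemma~\ref{flat} a fixed point of $G$ lies on a cycle. Projecting $w$ along $v$ gives a non-vanishing field on $S$ that points inward along $\partial S$. Hence $\chi(S)=0$.

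Suppose $\dim H^1(P;\R)\le1$. Then $\zeta$ defines a non-constant continuous map from $P$ to a circle. Extend it to $\inte K$ as $\zeta\circ\varphi^t$ with $t$ large. The extension is constant on leaves, and so on trajectories. Reachable sets are dense in $K$, so it is constant, a contradiction. This gives (c).

Finally, let $M$ be orientable and $n=3$. Then $S$ is a torus or an annulus. If it is a torus, $P$ has no boundary and equals $M$. If it is an annulus, the bound on $H^1$ forces the monodromy to act trivially on $H_1(S)$. The monodromy also preserves orientation, so it is isotopic to the identity, and $P\cong T^2\times[-1,1]$.
\end{proof}

In dimension three the exceptional region has two sides. If it separates, each side must be fed by a repeller, which again has two sides. This leads to the main result.

\begin{theorem}\label{seifert}
Consider a $C^2$ $N$-flow on a connected orientable three-manifold $M$. Let $Q$ be a non-empty compact invariant set on which the rank is at least two. Suppose that $M\setminus Q$ is connected or empty, and that every smoothly embedded torus in $Q$ separates $M$. Then every neighborhood of $Q$ contains a cycle.
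\end{theorem}

\begin{proof}
Suppose not. Consider all the minimal sets in $Q$, both for the given system and for the reversed system $-f_1,\dots,-f_N$. Theorem~\ref{pb} applies to each such set $K$. The case $P=M$ is excluded, because the fiber of a torus bundle does not separate. So $\inte K$ contains a region $P_K\cong T^2\times[-1,1]$, with middle torus $T_K$.

There are only finitely many such $K$. Otherwise infinitely many, all for the same time direction, would converge in the Hausdorff metric to a compact invariant subset of $Q$. This limit contains a minimal set, whose non-empty interior would meet almost all of them. But distinct minimal sets for the same time direction are disjoint.

Each $T_K$ separates $M$ into two open sides, at least one of which lies in $Q$. Among these finitely many sides lying in $Q$, choose one, $E$, that is minimal under inclusion. By symmetry assume that the corresponding $K$ is forward invariant.

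The set $E\setminus\inte P_K$ is compact and non-empty, and $w$ points out of it along its boundary. It therefore contains a complete $w$-orbit that never meets $P_K$. By Theorem~\ref{pb}(a), this orbit lies outside $K$.

So $E\setminus\inte K$ is non-empty. It is compact, since $T_K\subset\inte K$. It is invariant for the reversed system, because a reversed trajectory cannot enter the forward invariant set $\inte K$, and so cannot reach $T_K$. Hence it contains a minimal set $K'$ of the reversed system.

The connected set $M\setminus E$ lies on one side of $T_{K'}$. The other side is a proper subset of $E$, contradicting the choice of $E$.
\end{proof}

Taking $Q=M$, every $C^2$ $N$-flow of rank at least two has a cycle on $S^3$ and on every rational homology sphere. The same holds on every closed orientable hyperbolic three-manifold, since a non-separating torus is either incompressible or compresses to a non-separating sphere.

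Taking $M=\R^3$, a non-empty compact invariant set with connected complement either contains a point where all the fields are collinear, or has cycles in every neighborhood. For example, two pointwise independent $C^2$ fields pointing strictly into a solid torus have a cycle inside it.

The rank hypothesis cannot be dropped: take every $f_i$ to be Kuperberg's field \cite{Kup}. Neither can the two topological hypotheses. Let
$$M=(T^2\times\R)\big/\big((p,z)\sim(Bp,z+1)\big),\qquad B\in SL_2(\Z),$$
be any orientable torus bundle. Choose a smooth $v:\R\to\R^2\setminus\{0\}$ with $v(z+1)=Bv(z)$ that is constant, with irrational slope, on $[-\frac14,\frac23]$. The fields
$$f_{1,2}(p,z)=\left(v(z),\ \sin2\pi z\pm\tfrac12\right)$$
are everywhere independent. Outside the slabs $|z|\le\frac1{12}$ and $|z-\frac12|\le\frac1{12}$, both move $z$ strictly away from the first slab and toward the second. A cycle would have to stay in one slab, where $p$ follows an irrational linear flow. So there is no cycle.

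Embedding a neighborhood of the second slab in $\R^3$ gives a compact invariant set with disconnected complement and no cycles nearby.

Theorem~\ref{seifert} is also special to dimension three. On $T^2\times\R^2\subset\R^4$ take $f_i(p,y)=(v,e_i-y)$, where $v$ is constant with irrational slope and $e_1,e_2,e_3$ are the vertices of a triangle in the open unit disc $D$. The rank is three, $T^2\times\overline D$ is invariant with connected complement, and there are no cycles near it.

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Three Questions}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

A closed orientable three-manifold carrying a cycle-free $C^2$ $N$-flow of rank at least two must contain a non-separating torus, and every torus bundle carries one. Are torus bundles the only examples?

The proof gives no bound on the number of switches. Does every pair of pointwise independent smooth fields on $S^3$ have a cycle with at most one segment of each flow? If not, is there a universal bound on the number of segments?

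The $C^2$ hypothesis enters through Lemma~\ref{schwartz}, and Denjoy flows on the torus show that Theorem~\ref{pb} fails for $C^1$ fields. Does Theorem~\ref{seifert} remain true for $C^1$ fields?

\end{document}
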